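# Majority Vote on Gaussian Seeds: The Sharp Error Floor of FeedSign under Skewed Noise, Data Heterogeneity and Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In *FeedSign* (Cai et al., 2025), $K$ clients fine-tune a model by voting on the sign of a derivative along a shared Gaussian direction. Its analysis needs every vote to be right with probability above $1/2$, which can fail for skewed noise and heterogeneous data. We determine what the unmodified vote achieves under second-moment bounds alone.

Let honest clients use exact directional derivatives on independent batches of $B$ i.i.d. samples. Let $\zeta^2$ bound the total variance of their gradients. Let $\sigma_h^2$ and $\sigma_g^2$ bound the heterogeneity and the per-sample noise *in any single direction*, and let a fraction $\alpha<1/2$ of the clients be Byzantine. The vote is an expected descent direction once the gradient norm exceeds a universal constant times

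$$\Lambda=(\sigma_h^2\zeta)^{1/3}+\sigma_g\sqrt{(1+B\zeta^2/\sigma_g^2)^{1/(2B+1)}-1}+\frac{\alpha\zeta}{\sqrt{1-2\alpha}}.$$

Under an effective-rank bound on the curvature, *FeedSign* reaches this level at the standard rate of full-precision averaging, with linear speedup in $K$. For $\alpha\le1/4$ and sufficiently many clients and parameters, $\Lambda$ is its worst-case error floor up to a constant. In that regime, no protocol that sees only $T$ majority outcomes improves the floor by more than a factor $O(\sqrt{\log T})$.

## 1. Introduction

Majority vote is among the cheapest aggregation rules in federated learning (FL). It needs one bit per direction and no knowledge of the gradient scale, and it limits the influence of each client. Cai et al. (2025) combined it with zeroth-order (ZO) optimization and shared seeds. Their method, *FeedSign*, fine-tunes large models with one bit per step, and they report robustness to heterogeneous data and Byzantine clients.

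However, a majority computes the sign of a median, while learning needs the sign of a mean. The analyses of deterministic sign voting that we know close this gap in one of two ways. Some assume symmetric noise, or assume directly that votes are better than chance. Others require the gradient to dominate the *total* noise, which calls for very large batches and nearly identical clients.

Cai et al. take the first route, with a bound on the sign-reversing probability that is uniform over directions. This hypothesis restricts heterogeneity severely. A noiseless client whose gradient is not parallel to the global one is always wrong on an open set of directions.

We show that the Gaussian seed itself supplies approximate symmetry, and we measure exactly how much. Our contributions are the following.

1. **A descent bound without symmetry.** For independent clients with i.i.d. batches and finite second moments, the vote descends whenever the gradient norm exceeds $C\Lambda$ (Theorem 3.6). This holds for every $K$, every $B$ and every dimension.
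2. **Convergence at the rate of averaging.** Under a curvature bound, every gradient norm $\epsilon\ge C\Lambda$ is reached with linear speedup in $K$, even with Byzantine clients (Theorem 3.7).
3. **A batch-size law.** For honest i.i.d. clients whose noise has effective rank $\rho$, the floor is $O(\sigma_g\sqrt{\ln(1+\rho)/B})$ once $B\ge\ln(1+\rho)$. Voting on coordinates can fail at $\sigma_g\sqrt{\rho/B}$.
4. **Matching lower bounds.** For $\alpha\le1/4$ and large $K$ and dimension, each term of $\Lambda$ is necessary, already for quadratic losses. Smaller learning rates do not remove the floor, and adaptive seed selection based on majority outcomes gains at most $O(\sqrt{\log T})$ (Theorem 3.12).

The paper is theoretical. Its universal constants are large and have not been optimized.

## 2. Related Works

### 2.1. Sign-based Federated Learning

Bernstein et al. (2018; 2019) obtain variance reduction for majority vote under unimodal symmetric noise. Safaryan and Richtárik (2021) assume success probabilities above $1/2$. Karimireddy et al. (2019) show that signSGD can fail without such conditions, and Chen et al. (2020) trace its failure on heterogeneous data to the gap between median and mean. Paz et al. (2026) handle adversaries without symmetry, using large batches, and ask whether variance reduction survives adversarial workers. Theorem 3.7 shows that it does for independent clients and Gaussian directions, above the floor.

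Other remedies change the clients, for example through error feedback or randomized signs (Karimireddy et al., 2019; Jin et al., 2020; Jiang et al., 2026). They use gradient magnitudes, and our lower bounds do not cover them.

### 2.2. ZO Optimization with Shared Seeds

Malladi et al. (2023), Yue et al. (2023) and Akiyama (2026) replace the dimension in convergence rates by a Hessian trace. Egger et al. (2025) apply robust aggregation to real-valued projections. We use curvature in the same way as these trace-based analyses. Our subject is the bias of the vote, which is governed by the spectrum of the gradient covariance.

### 2.3. Heterogeneity, Byzantine Attacks, and Random Projections

When only the total heterogeneity $\zeta^2$ is bounded, the optimal Byzantine error is of order $\sqrt\alpha\,\zeta$ for small $\alpha$ (Karimireddy et al., 2022; Allouah et al., 2023). Our bound is smaller when the variance is spread over many directions.

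The idea that typical projections resemble symmetric Gaussian mixtures is due to Sudakov (1978) and Diaconis and Freedman (1984). Quantitative versions have rates of cube-root type up to logarithms (Bobkov et al., 2023), so we do not claim that exponent as new for projections. Minsker and Strawn (2024) bound the bias of the geometric median under additional regularity of the distribution. To our knowledge, the dependence on the batch size and the resulting sharp floor for majority vote are new.

## 3. *FeedSign*: From Symmetric Noise to Second Moments

### 3.1. Algorithm

There are $f\le\alpha K$ Byzantine clients, with $\alpha<1/2$, and $n=K-f$ honest clients, indexed $1,\dots,n$. The objective is $\mathcal L=\frac1n\sum_{k\le n}\mathcal L_k$ on $\mathbb R^d$.

**Definition 3.1 (Client Vote).** Given a shared direction $z\sim\mathcal N(0,I_d)$, an honest client with batch gradient $g_k$ sends $\operatorname{sgn}\langle z,g_k\rangle$. It may send either sign if this product is zero. Byzantine clients see all directions and honest votes, and send arbitrary signs.

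As in the analysis of Cai et al., this is the two-point estimator in the limit of zero perturbation scale.

**Definition 3.2 (Update Aggregation).** The parameter server (PS) broadcasts the majority sign $b$, breaking ties with a fair coin. With $m$ independent directions per step, the update is

$$w_{t+1}=w_t-\frac\eta m\sum_{j=1}^m b_jz_j .$$

The case $m=1$ is *FeedSign*. The case $m=d$ is majority-vote signSGD in a shared Gaussian frame.

### 3.2. Convergence Analysis

**Assumption 3.3 (Curvature of Effective Rank $r$).** The loss is differentiable and $\mathcal L^*=\inf\mathcal L>-\infty$. For each $w$ there is a matrix $0\preceq H(w)\preceq LI$ with $\operatorname{tr}H(w)\le Lr$ such that, for all $v$,

$$\mathcal L(w+v)\le\mathcal L(w)+\langle\nabla\mathcal L(w),v\rangle+\tfrac12v^\top H(w)v.$$

Cai et al. use this inequality in their descent step. We impose it for all $v$ because Gaussian steps are unbounded. It does not require convexity.

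**Assumption 3.4 (Second Moments).** At each model $w$,

$$g_k=\nabla\mathcal L(w)+u_k+\frac1B\sum_{i=1}^B\xi_{k,i},\qquad u_k=\nabla\mathcal L_k(w)-\nabla\mathcal L(w).$$

For each $k$, the $\xi_{k,i}$ are i.i.d. with mean zero. They are drawn afresh at each step, independently across clients and of the directions. For every unit vector $v$,

$$\frac1n\sum_k\langle u_k,v\rangle^2\le\sigma_h^2,\qquad \max_k\mathbb E\langle\xi_{k,1},v\rangle^2\le\sigma_g^2,\qquad \frac1n\sum_k\mathbb E\|g_k-\nabla\mathcal L(w)\|^2\le\zeta^2 .$$

We take these bounds to satisfy $\sigma_h\le\zeta$ and $0<\sigma_g\le\sqrt B\,\zeta$.

The noise may be skewed, may lack higher moments, and may differ between clients. Define

$$\rho=\frac{B\zeta^2}{\sigma_g^2}\ge1,\qquad y=(1+\rho)^{1/(2B+1)},$$

$$\Lambda_h=(\sigma_h^2\zeta)^{1/3},\qquad\Lambda_g=\sigma_g\sqrt{y-1},\qquad\Lambda_b=\frac{\alpha\zeta}{\sqrt{1-2\alpha}},\qquad\Lambda=\Lambda_h+\Lambda_g+\Lambda_b .$$

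For i.i.d. clients with per-sample covariance $\Sigma$, one can take $\rho=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$.

**Assumption 3.5 (Polyak–Łojasiewicz Inequality).** For some $\delta>0$ and all $w$, $\|\nabla\mathcal L(w)\|^2\ge2\delta(\mathcal L(w)-\mathcal L^*)$.

Only Theorem 3.7(b) uses this assumption. Our main theorem replaces the hypothesis on the sign-reversing probability.

**Theorem 3.6 (Descent Bound for the Vote).** There are universal constants $C\ge1$ and $c>0$ with the following property. If Assumption 3.4 holds at $w$ and $G=\|\nabla\mathcal L(w)\|\ge C\Lambda$, then for every Byzantine strategy

$$\mathbb E\big[b\,\langle z,\nabla\mathcal L(w)\rangle\big]\ \ge\ c\,G\min\Big\{1,\frac{\sqrt K\,G}{\zeta}\Big\}.$$

**Theorem 3.7 (Global Convergence).** Let Assumptions 3.3 and 3.4 hold, and let $\epsilon\ge C\Lambda$. Set

$$\kappa=c\min\{1,\sqrt K\epsilon/\zeta\},\qquad \tau=3L(1+r/m),\qquad \eta=\kappa\epsilon/\tau.$$

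With $\Delta=\mathcal L(w_0)-\mathcal L^*$, let

$$T_0=\frac{2\tau\Delta}{\kappa^2\epsilon^2}=O\Big(L\Delta\Big(1+\frac rm\Big)\Big(\frac1{\epsilon^2}+\frac{\zeta^2}{K\epsilon^4}\Big)\Big).$$

(a) The first time at which $\|\nabla\mathcal L(w_t)\|\le\epsilon$ has expectation at most $T_0$.

(b) If Assumption 3.5 also holds, then every positive integer $T\ge T_0$ satisfies

$$\frac1T\sum_{t<T}\mathbb E\sqrt{\mathcal L(w_t)-\mathcal L^*}\le\frac{3\epsilon}{\sqrt{2\delta}} .$$

**Remark 3.8. Convergence Rate.** For $m=1$, $T_0$ has the order of the standard bound for averaging real-valued projections. For $m\ge r$, it has the order of the standard bound for mini-batch SGD with $K$ workers.

**Remark 3.9. Batch Size.** The noise term behaves as follows.

| Batch size | Order of $\Lambda_g$ |
|---|---|
| $B=1$ | $\sigma_g\,\rho^{1/6}$ |
| $B=2$ | $\sigma_g\,\rho^{1/10}$ |
| $B\ge\ln(1+\rho)$ | $\sigma_g\sqrt{\ln(1+\rho)/B}$ |

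Coordinate directions have no such property. Let the per-sample noise have independent coordinates, equal to $3B-1$ with probability $1/(3B)$ and to $-1$ otherwise. At the gradient $(\frac12,\dots,\frac12)$, each coordinate vote is wrong with probability at least $2/3$. So signSGD fails at gradient norm $\sqrt d/2$. Here $\rho=d$, and for $B\ge\ln(1+d)$ the Gaussian vote descends down to norm $C\sqrt{3\ln(1+d)}$.

**Remark 3.10. Heterogeneity and Byzantine Resilience.** Since $\Lambda_h=\zeta(\sigma_h/\zeta)^{2/3}$, the vote tolerates heterogeneity much larger than the gradient if it is spread over many directions. For noiseless rank-one heterogeneity there is no gain. For small $\alpha$, Byzantine clients add only $O(\alpha\zeta)$.

### 3.3. Lower Bounds

**Definition 3.11 (Majority Protocol).** In each of $T$ rounds, the PS proposes two models, chosen from its own randomness and earlier outcomes. Each honest client draws a fresh batch and votes for the model with smaller batch loss, preferring the first in a tie. The PS learns only the majority outcome. At the end it lists at most $T$ models.

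On quadratic losses, this class contains *FeedSign* with any rule for choosing seeds or step sizes from past outcomes.

**Theorem 3.12 (Sharpness).** There are universal constants $c',C'>0$ with the following property. Fix parameters as in Assumption 3.4, with $\alpha\le1/4$. The instances below satisfy that assumption and have per-sample losses $\frac12\|w-x\|^2$.

(a) If $K,d\ge C'\rho$, there is an instance on which the expectation in Theorem 3.6 is negative at a point with $G\ge c'\Lambda$. On this instance, *FeedSign* started at $0$ satisfies, for all $\eta$ and $T$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|\ge c'\Lambda-\eta d .$$

(b) Let $T\ge2$ and $K,d\ge C'\rho\ln T$. For every majority protocol there is an instance on which, with probability at least $9/10$, all listed models have gradient norm at least $c'\Lambda/\sqrt{\ln T}$.

Cai et al. derive from their sign-reversing hypothesis a floor that is independent of heterogeneity. Part (a) shows that this conclusion does not follow from moment bounds.

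## 4. Discussions

**Normalized SGD Needs Smaller Batches.** For one client, $\mathbb E_z[bz]=\sqrt{2/\pi}\,g/\|g\|$. So Theorem 3.6 is also a descent bound for normalized SGD without momentum, and the proof of Theorem 3.7(a) applies with $\tau=L$. A batch of size $O((1+\|\Sigma\|_{\rm op}/\epsilon^2)\ln(1+\rho))$ therefore suffices to reach gradient norm $\epsilon$. The usual argument needs a batch of order $\operatorname{tr}\Sigma/\epsilon^2$, or momentum (Cutkosky and Mehta, 2020).

**Geometric Medians of Means.** Let $\bar x$ be the mean of $B$ i.i.d. vectors with finite covariance $\Sigma\ne0$, and take $\sigma_g^2=\|\Sigma\|_{\rm op}$ and $\zeta^2=\operatorname{tr}\Sigma/B$. Every geometric median of the law of $\bar x$ lies within $C\Lambda_g$ of $\mathbb E\bar x$. To see this, apply Theorem 3.6 with $K=1$ and $g=w-\bar x$, casting tied votes the wrong way. It says that $\mathbb E\|w-\bar x\|$ has a negative directional derivative toward the mean at every farther point $w$.

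## 5. Conclusion

For independent clients with i.i.d. batches, second moments are enough to analyze majority vote on Gaussian seeds. Above the floor $C\Lambda$, and under a curvature bound, the vote converges at the rate of averaging. The floor is sharp for $\alpha\le1/4$ and large $K$ and $d$. After a logarithmic amount of batching, its noise term depends only logarithmically on the total variance.

## Impact Statement

The lower bound shows that a small aligned group can decide almost every vote when the other clients are noisy. Systems that rely on voting for robustness should take this into account.

## A. Description of Symbols

Fix a model $w$ and a width $h>0$. In the table and in Sections C.1–C.2, expectations involving $X$ are over a uniformly random honest client $k$ and its batch.

| Symbol | Description |
|---|---|
| $X=g_k-\nabla\mathcal L(w)$ | Error of the batch gradient |
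| $R^2=h^2+\lVert X\rVert^2$ | Its regularized squared length |
| $N^2=h^2+\lVert u_k\rVert^2+B^{-2}\sum_i\lVert\xi_{k,i}\rVert^2$ | The same without cross terms |
| $a=\mathbb E[h/N]$ | Weighted mass of short batches |
| $\mathcal G=\{\lvert R^2-N^2\rvert\le N^2/2\}$ | Event that the cross terms are small |

## B. Proof Sketch

A batch responds to the true gradient in proportion to $1/R$. So the vote is driven by batches with unusually short errors, and it is biased if those errors share a direction.

We replace $1/R$ by $1/N$, which is a mixture of product weights. The samples remain independent under each such weight. If the weight has mass $a$ on batches, it has mass $a^{1/B}$ on single samples, so it moves their mean by at most $\sigma_g\sqrt{a^{-1/B}-1}$. This is the origin of $\Lambda_g$.

A Hermite expansion then shows that the expected tally varies little with $z$. A binomial approximation converts the tally into a majority.

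## C. Proofs

### C.1. Short Batches

**Lemma C.1.** Suppose $\Lambda_h+\Lambda_g\le\omega h$ with $\omega\le1/3$. Then, for every unit vector $v$,

$$a\ge\frac h{\sqrt{h^2+\zeta^2}},\qquad \mathbb E\frac{\langle X,v\rangle^2}N\le30\,\omega^2ha,\qquad \mathbb P(\mathcal G^c)\le110\,\omega a .$$

*Proof.* **Step 1: the mass $a$.** We have $\mathbb EN^2=h^2+\mathbb E\|X\|^2\le h^2+\zeta^2$, so Jensen's inequality gives the first claim.

Since $\rho\ge1$, we have $y-1\ge\ln y\ge1/(5B)$. Hence $y\le6B(y-1)$. Together with $h^2\ge9\sigma_g^2(y-1)$, this gives $\zeta^2/h^2\le2\rho/(3y)$.Also $y\le1+\rho/3$. Therefore $a^{-2}\le1+2\rho/(3y)\le(1+\rho)/y=y^{2B}$, that is,

$$a^{-1/B}\le y.\tag{1}$$

**Step 2: product weights.** We use the identities

$$\frac1N=\sqrt{\tfrac2\pi}\int_0^\infty e^{-\lambda^2N^2/2}d\lambda=\sqrt{\tfrac2\pi}\int_0^\infty\lambda^2N^2e^{-\lambda^2N^2/2}d\lambda,\qquad\frac1{N^2}=\int_0^\infty\lambda e^{-\lambda^2N^2/2}d\lambda.\tag{2}$$

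Fix $k$ and $\lambda$. Put $W(\xi)=e^{-\lambda^2\|\xi\|^2/(2B^2)}$ and $\varphi=\mathbb EW(\xi_{k,1})$. The weight $e^{-\lambda^2N^2/2}$ has mean

$$P=e^{-\lambda^2(h^2+\|u_k\|^2)/2}\varphi^B .$$

Let $\tilde{\mathbb E}$ denote expectation under the normalized weight. Under it, the $\xi_{k,i}$ are i.i.d., with second-moment matrix at most $(\sigma_g^2/\varphi)I$ and mean $\tilde\xi=\mathbb E[\xi(W-\varphi)]/\varphi$.

Since $\operatorname{Var}W\le\varphi(1-\varphi)$, Cauchy–Schwarz gives $\|\tilde\xi\|^2\le\sigma_g^2(1-\varphi)/\varphi$. So every partial sum $X_I=B^{-1}\sum_{i\in I}\xi_{k,i}$ satisfies

$$\tilde{\mathbb E}\langle X_I,v\rangle^2\le\|\tilde\xi\|^2+\frac{\sigma_g^2}{B\varphi}\le V:=\sigma_g^2\Big(\frac{1+1/B}\varphi-1\Big).\tag{3}$$

The weighted AM–GM inequality gives $a^{1/B}\varphi^{B-1}\le a/B+(1-1/B)\varphi^B$. With (1),

$$\varphi^BV\le\sigma_g^2\big[(y-1)\varphi^B+2ya/B\big]\le\Lambda_g^2(\varphi^B+12a).$$

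Hence $PV\le\omega^2h^2(P+12ae^{-\lambda^2h^2/2})$. Write $\mathbb E_k$ for the average over honest clients. By (2) and $\mathbb E[h^2/N^2]\le a$,

$$\sqrt{\tfrac2\pi}\,\mathbb E_k\!\int_0^\infty PV\,d\lambda\le13\omega^2ha,\qquad\mathbb E_k\!\int_0^\infty\lambda PV\,d\lambda\le13\omega^2a.\tag{4}$$

**Step 3: the directional moment.** By (2)–(4), $\mathbb E[\langle X-u_k,v\rangle^2/N]\le13\omega^2ha$.

Since $\sigma_h\le\Lambda_h\le\omega h$, we have

$$\frac{\sigma_h^2}{h^2a}\le\frac{\sigma_h^2(h+\zeta)}{h^3}\le\omega^2+\omega^3 .$$

Thus $\mathbb E[\langle u_k,v\rangle^2/N]\le\sigma_h^2/h\le2\omega^2ha$. Adding the two bounds and doubling proves the second claim.

**Step 4: the cross terms.** For a uniformly random subset $I\subseteq\{1,\dots,B\}$, the standard decoupling identity reads

$$R^2-N^2=4\,\mathbb E_I\langle X_I,X-X_I\rangle.$$

For fixed $I$, the two vectors are independent under $\tilde{\mathbb E}$, and $\tilde{\mathbb E}\|X-X_I\|^2\le2\tilde{\mathbb E}N^2+2V$. By (3),

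$$\tilde{\mathbb E}|R^2-N^2|\le6\Big(\sqrt{V\,\tilde{\mathbb E}N^2}+V\Big).$$

Multiply by $\lambda P$, integrate, and average over $k$. Cauchy–Schwarz, (2) and (4) give

$$\mathbb E\frac{|R^2-N^2|}{N^2}\le6\sqrt{\tfrac\pi2\cdot13\omega^2ha\cdot\tfrac ah}+78\omega^2a\le55\,\omega a .$$

Markov's inequality proves the third claim. ∎

### C.2. Concentration of the Expected Tally

Define

$$F_x(z)=2\cdot\mathbf 1\{\langle z,x\rangle>-h\}-1,\qquad U_k(z)=\mathbb E[F_X(z)\mid k,z],\qquad p_k=\mathbb E_zU_k(z).$$

Let $U$ and $p$ be the averages of $U_k$ and $p_k$ over honest clients.

**Lemma C.2.** Suppose $\Lambda_h+\Lambda_g\le\omega h$ with $\omega\le1/2000$, and put $\gamma=300\omega$. Then $0\le p_k\le1$, and

$$p\ge\tfrac13\min\{1,h/\zeta\},\qquad\operatorname{Var}U\le\gamma^2p^2,\qquad\frac1n\sum_k\operatorname{Var}U_k\le n\gamma^2p^2 .$$

*Proof.* By symmetry of $z$,

$$\mathbb E_zF_X=\mathbb P_z(|\langle z,X\rangle|<h)\ge\tfrac23h/R.$$

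Restricting to $\mathcal G$ gives $p\ge(2/3)^{3/2}(a-\mathbb P(\mathcal G^c))\ge a/2$. This proves the bound on $p$.

Let $s$ be the standard deviation of $F_X$ over $z$. The fourth-moment Markov inequality gives $s^2\le\min\{1,6\|X\|^4/h^4\}$. Hence $s\le4\|X\|^2/R^2$.

Let $e=X/\|X\|$, with $e=0$ if $X=0$. Expand $F_X$ in normalized Hermite polynomials of $\langle z,e\rangle$, with coefficients $c_j$. Marking an independent copy by primes,

$$\operatorname{Cov}_z(F_X,F_{X'})=\sum_{j\ge1}c_jc_j'\langle e,e'\rangle^j\le c_1c_1'\langle e,e'\rangle+ss'\langle e,e'\rangle^2 .$$

Integrate this over $\mathcal G\times\mathcal G$, and put

$$Q=\sup_{\|v\|=1}\mathbb E\big[\mathbf 1_{\mathcal G}\langle X,v\rangle^2/R\big]\cdot\mathbb E\big[\mathbf 1_{\mathcal G}/R\big].$$

- The first term contributes $\|\mathbb E[\mathbf 1_{\mathcal G}c_1e]\|^2$. Since $|c_1\langle e,v\rangle|\le4|\langle X,v\rangle|/R$, this is at most $16Q$.
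- For the second term, restrict to $R'\le R$ at the cost of a factor $2$. There $ss'\langle e,e'\rangle^2\le4\langle X,e'\rangle^2/(RR')$, so the contribution is at most $8Q$.

On $\mathcal G$ we have $1/R\le\sqrt2/N$. The part of $U$ coming from $\mathcal G^c$ has standard deviation at most $\mathbb P(\mathcal G^c)$. Therefore

$$\sqrt{\operatorname{Var}U}\le\Big(48\sup_{\|v\|=1}\mathbb E\frac{\langle X,v\rangle^2}N\cdot\mathbb E\frac1N\Big)^{1/2}+\mathbb P(\mathcal G^c)\le150\,\omega a\le\gamma p.\tag{5}$$

The first inequality in (5) also holds for $U_k$, with expectations conditioned on $k$. Conditioning increases the supremum and $\mathbb P(\mathcal G^c)$ by a factor of at most $n$. So each of the two terms has root mean square over $k$ at most $\sqrt n$ times its value in (5). This proves the last claim. ∎

### C.3. From the Tally to the Majority

Set $\operatorname{sgn}0=0$. Let $\psi_n(x)$ be the expected sign of a sum of $n$ i.i.d. signs with mean $x$. This function is odd, and differentiating the binomial tail gives

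$$\psi_n'(x)=\psi_n'(0)(1-x^2)^{\lfloor(n-1)/2\rfloor}.$$

Here $\psi_n'(0)$ is the mean absolute sum of $n$ fair signs, which lies in $[\sqrt{n/2},\sqrt n]$ (Szarek, 1976). So $\psi_n$ is increasing and $\sqrt n$-Lipschitz, and

$$\psi_n(x)\ge\sqrt n\,x/2\qquad\text{for }0\le x\le1/\sqrt n.\tag{6}$$

Bars below denote averages over $k$.

**Lemma C.3.** Let $S$ be a sum of $n$ independent signs whose means are at least $x_k+D_k$, where $x_k\in[-1,1]$ and $D_k\in\mathbb R$. For every integer $0\le f\le n/2$,

$$\mathbb E\operatorname{sgn}(S-f)\ge\psi_n(\bar x)-4\overline{x^2}-3\mathcal E,\qquad\mathcal E=\sqrt n\,|\bar D|+\big(\overline{D^2}\big)^{1/2}+\frac f{\sqrt n}.$$

*Proof.* By monotonicity, we may lower the means to $\mu_k=\max\{-1,x_k+D_k\}$.

Ehm (1991) proved that a sum of independent Bernoulli$(q_k)$ variables is within total variation distance

$$\frac{\sum_k(q_k-\bar q)^2}{(n+1)\bar q(1-\bar q)}$$

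of Binomial$(n,\bar q)$. Let $S'$ be a sum of $n$ i.i.d. signs with mean $\bar\mu$. If $|\bar\mu|=1$, then $S$ and $S'$ have the same law. Otherwise,

$$d_{\rm TV}(S,S')\le\frac{\overline{\mu^2}-\bar\mu^2}{1-\bar\mu^2}\le\overline{\mu^2}\le\min\big\{1,2\overline{x^2}+2\overline{D^2}\big\}\le2\overline{x^2}+\big(2\overline{D^2}\big)^{1/2}.$$

Replacing $S$ by $S'$ changes the expectation by at most twice this distance.

Stirling's formula bounds the probability of $i$ successes, for any success probability, by $\sqrt{n/(2\pi i(n-i))}$. So each value of $S'$ in $[0,n/2]$ has probability at most $1/\sqrt n$. For $f\ge1$, parity leaves at most $f$ possible values in $[0,f]$. Hence, also for $f=0$,

$$\mathbb E\operatorname{sgn}(S'-f)\ge\psi_n(\bar\mu)-2f/\sqrt n.$$

Finally, $\psi_n(\bar\mu)\ge\psi_n(\bar x)-\sqrt n|\bar D|$. ∎

### C.4. Proof to Theorem 3.6

Put $Z=\langle z,\nabla\mathcal L(w)\rangle/G$ and $\gamma=2^{-13}$.

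**Many Byzantine clients: $\alpha>\gamma/6$.** If $b\ne\operatorname{sgn}Z$, then at least $K(1-2\alpha)/2$ honest votes are wrong. Each of these has $|\langle z,g_k-\nabla\mathcal L(w)\rangle|\ge G|Z|$. Summing squares and applying Jensen's inequality gives

$$\mathbb E\big[G|Z|\,\mathbf 1\{b\ne\operatorname{sgn}Z\}\big]\le\zeta\sqrt{2/(1-2\alpha)} .$$

For $C\ge60/\gamma$, we have $G\ge10\zeta/\sqrt{1-2\alpha}$. Hence $\mathbb E[bZ]\ge\sqrt{2/\pi}-\sqrt2/5\ge1/2$.

**Few Byzantine clients: $\alpha\le\gamma/6$.** Take $\theta=1/32$ and $h=\theta G$. For $C$ large, Lemma C.2 applies with $\omega=\gamma/300$, and $f/n\le2\alpha\le\gamma p$. Put $A=\sqrt n\,p$.

Count every tied honest vote and every Byzantine vote as wrong. This can only lower $\mathbb E[bZ]$, and it makes the two signs of $Z$ symmetric. Let $\mathbb E_+$ denote expectation conditioned on $Z>0$, and let $S$ be the honest tally. Then

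$$\mathbb E[bZ]\ge\mathbb E_+[Z\operatorname{sgn}(S-f)].$$

Given $z$, the honest votes are independent. The vote of client $k$ has mean at least $U_k(z)$ if $Z\ge\theta$, and at least $-U_k(-z)$ if $0<Z<\theta$. We will use

$$\mathbb E_+[Z\mathbf 1\{Z\ge\theta\}]\ge3/4,\qquad\mathbb E_+[Z\mathbf 1\{Z<\theta\}]\le2\theta^2/5 .$$

*Case $A\ge16$.* Given $Z>0$, the event $U(z)<3p/4$ has probability at most $32\gamma^2$. Off this event, and when $Z\ge\theta$, Chebyshev's inequality gives $\mathbb P(S\le f\mid z)\le4/A^2$.

So the event $\{Z\ge\theta,\ S\le f\}$ has conditional probability at most $1/50$. By Cauchy–Schwarz,

$$\mathbb E[bZ]\ge\sqrt{2/\pi}-\theta^2-2/\sqrt{50}\ge1/2 .$$

*Case $A<16$.* Let $\mathcal E(z)$ be the error in Lemma C.3 for $D_k=U_k(z)-p_k$. Lemma C.2 and $f\le\gamma np$ give $\|\mathcal E\|_{L^2}\le3\gamma A$. Note also that $\overline{p_k^2}\le p\le A$.

- For $Z\ge\theta$, apply Lemma C.3 with $x_k=p_k/16$. By (6), the conditional mean of $\operatorname{sgn}(S-f)$ is at least $A/64-3\mathcal E(z)$.
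- For $0<Z<\theta$, apply it with $x_k=-p_k$ and $D_k=p_k-U_k(-z)$. The conditional mean is at least $-5A-3\mathcal E(-z)$.

Since $\mathbb E_+[Z(\mathcal E(z)+\mathcal E(-z))]=2\mathbb E[|Z|\mathcal E]\le6\gamma A$, we obtain

$$\mathbb E[bZ]\ge A\Big(\frac3{256}-2\theta^2-18\gamma\Big)\ge\frac A{256}.$$

In both cases $\mathbb E[bZ]\ge\min\{1/2,A/256\}$. The theorem follows from $A\ge\frac13\sqrt{K/2}\,\min\{1,G/(32\zeta)\}$. ∎

### C.5. Proof to Theorem 3.7

Condition on the past. Let $v=\frac1m\sum_jb_jz_j$, $q=v^\top H(w_t)v$ and $M=H(w_t)^{1/2}[z_1,\dots,z_m]$.

Chevet's inequality gives $\mathbb E\|M\|_{\rm op}\le\sqrt{Lr}+\sqrt{Lm}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|M\|_{\rm op}\le L$. For any signs, $q\le\|M\|_{\rm op}^2/m$, so $\mathbb Eq\le\tau$.

Put $Y_t=\mathcal L(w_t)-\mathcal L^*$ and $G=\|\nabla\mathcal L(w_t)\|$. Assumption 3.3 gives

$$Y_{t+1}\le\hat Y:=Y_t-\eta\langle\nabla\mathcal L(w_t),v\rangle+\eta^2q/2.$$

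If $G\ge\epsilon$, Theorem 3.6 applied to each direction gives

$$\mathbb E\hat Y\le Y_t-\eta\kappa G+\eta^2\tau/2\le Y_t-\eta\kappa G/2.\tag{7}$$

**(a)** The process $Y_t+t\eta\kappa\epsilon/2$, stopped when $G\le\epsilon$, is a nonnegative supermartingale. So the stopping time has mean at most $2\Delta/(\eta\kappa\epsilon)=T_0$.

**(b)** The quadratic defining $\hat Y$ is nonnegative for every real value of $\eta$. Hence $\langle\nabla\mathcal L(w_t),v\rangle^2\le2Y_tq$. It follows that $D=\sqrt{\hat Y}-\sqrt{Y_t}$ satisfies $D^2\le\eta^2q/2$.

Let $s=\epsilon/\sqrt{2\delta}$ and $W_t=(\sqrt{Y_t}-s)_+$. If $W_t>0$, then $G\ge\sqrt{2\delta Y_t}>\epsilon$. Concavity of the square root and (7) then give $\mathbb ED\le-\eta\kappa\sqrt{2\delta}/4$. Since $W_{t+1}\le(W_t+D)_+$, in all cases

$$\mathbb EW_{t+1}^2\le W_t^2-\tfrac12\eta\kappa\sqrt{2\delta}\,W_t+\tfrac12\eta^2\tau .$$

Summing gives $\frac1T\sum_{t<T}\mathbb EW_t\le sT_0/T+s\le2s$. The claim follows from $\sqrt{Y_t}\le W_t+s$. ∎

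### C.6. Proof to Theorem 3.12

Let $\Lambda'$ be the largest of $\Lambda_h,\Lambda_g,\Lambda_b$. Then $\Lambda'\ge\Lambda/3$ and $\Lambda'^2\ge\Lambda_g^2\ge\zeta^2/(5\rho)$. Put

$$\ell=\sqrt{2\ln(100T)},\qquad\varepsilon=\Lambda'/(24\ell).$$

For a unit vector $e$, we construct an instance with $\nabla\mathcal L(w)=w-\varepsilon e$. Its votes will imitate a *reference client* with loss $\frac12\|w\|^2$.

**Construction when $\Lambda'=\Lambda_h$ or $\Lambda'=\Lambda_b$.** Choose a group of $\beta K=\lceil K\Lambda'/(4\zeta)\rceil$ clients. For $C'$ large, $\beta\le\Lambda'/(2\zeta)\le1/2$. These clients hold only the sample $0$. The others draw samples from $\mathcal N(x_0,\frac{B\zeta^2}{2d}I)$.

- If $\Lambda'=\Lambda_b$, then $\beta\le\alpha$. Declare the group Byzantine and take $x_0=\varepsilon e$.
- If $\Lambda'=\Lambda_h$, declare it honest and take $x_0=\varepsilon e/(1-\beta)$. The heterogeneity has rank one and variance $\beta\varepsilon^2/(1-\beta)\le\Lambda_h\varepsilon^2/\zeta\le\sigma_h^2/2$.

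In both cases, Assumption 3.4 holds for $d\ge\rho$.

**Construction when $\Lambda'=\Lambda_g$.** All clients are honest and identically distributed. Put $\beta=4/(y+3)$ and $x_0=\varepsilon e/(1-\beta)$. A sample is $0$ with probability $\beta$, and is otherwise drawn from $\mathcal N\big(x_0,\frac{B\zeta^2}{2(1-\beta)d}I\big)$. Its covariance is

$$\frac{4\varepsilon^2}{y-1}ee^\top+\frac{B\zeta^2}{2d}I .$$

The first coefficient is at most $\sigma_g^2/2$, so Assumption 3.4 holds for $d\ge\rho$.

Since $\beta y\ge1+3(y-1)/(4y)$, Bernoulli's inequality gives $(\beta y)^{2B}\ge B(y-1)/y$. Thus an entire batch is zero with probability

$$\beta^B\ge\sqrt{\frac{B(y-1)}{1+\rho}}\ge\frac{\Lambda_g}{\sqrt2\,\zeta}.$$

**One round.** A comparison of two distinct models asks whether $\langle\bar x,v\rangle\ge s$. Here $\bar x$ is the batch mean, $v$ is a unit vector and $s$ is a threshold. Score a vote $+1$ if it agrees with the reference client, and $-1$ otherwise.

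A zero batch always agrees. Any other batch agrees whenever $\langle\bar x,v\rangle$ has a certain sign, determined by $s$. If this projection is Gaussian, its expected score is therefore at least minus the ratio of its absolute mean to its standard deviation.

Suppose $|\langle e,v\rangle|\le\ell/\sqrt d$.

- In the first construction, the ratio is at most $\sqrt2\,\ell\|x_0\|/\zeta\le3\ell\varepsilon/\zeta$.
- In the second, condition on the number $J$ of nonzero samples. The ratio is at most $(\ell\varepsilon/\zeta)\sqrt{2J/(B(1-\beta))}$, whose mean is at most $\sqrt2\,\ell\varepsilon/\zeta$.

In both constructions, the average expected score is at least

$$\frac{\Lambda'}{4\zeta}-\frac{3\ell\varepsilon}\zeta=\frac{\Lambda'}{8\zeta}.$$

By Hoeffding's inequality, the majority disagrees with the reference with probability at most $\exp(-K/(640\rho))$.

A uniform unit vector has inner product at least $t\ge0$ with a fixed unit vector with probability at most $\exp(-dt^2/2)$ (Ball, 1997). So if $e$ or $v$ is uniform and independent of the other, the probability of disagreement is at most

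$$2\exp(-\ell^2/2)+\exp(-K/(640\rho))\le\frac1{25T}.\tag{8}$$

**Part (b).** Draw $e$ uniformly. Consider the run in which every outcome is that of the reference client. Its proposals and listed models are independent of $e$. By (8), the real run coincides with it except with probability $1/25$.

A fixed model is within $\varepsilon/2$ of $\varepsilon e$ with probability at most $\exp(-3d/8)$. For $C'$ large, all listed models therefore have gradient norm at least $\varepsilon/2$ with probability at least $9/10$. Averaging gives a fixed $e$ with this property.

**Part (a).** Use the construction with $T=2$, so that $\varepsilon$ is a constant multiple of $\Lambda'$, and fix $e$. In *FeedSign*, $v=z/\|z\|$ is uniform. By (8), at every $w\ne0$ the outcome equals $\operatorname{sgn}\langle z,w\rangle$ except with probability $1/50$. Cauchy–Schwarz gives

$$\mathbb E[b\langle z,w\rangle]\ge\big(\sqrt{2/\pi}-2/\sqrt{50}\big)\|w\|\ge\|w\|/2 .$$

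At $w=\varepsilon e/2$ we have $\nabla\mathcal L(w)=-w$, which proves the first assertion.

Along a run of any length,

$$\mathbb E\|w_{t+1}\|^2\le\mathbb E\|w_t\|^2-\eta\,\mathbb E\|w_t\|+\eta^2d .$$

Starting from $0$, the time average of $\mathbb E\|w_t\|$ is thus at most $\eta d$. The second assertion follows from $\|\nabla\mathcal L(w_t)\|\ge\varepsilon-\|w_t\|$. ∎

## D. Future Research Directions

**Other seed distributions.** The proof relies on Gaussian directions, and Remark 3.9 rules out coordinate directions. We do not know which fast structured transforms have the same floor.

**Finite perturbations and constants.** We treat exact directional derivatives and give only the order of the floor. Numerical predictions for particular models would need a finite perturbation scale and much smaller constants.
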